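\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{A Short Proof of Asymptotic Normality for Causal Estimation in
High-Dimensional Generalized Linear Models with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the central limit theorem of
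\citet{kong} for a balancing estimator of treatment effects on binary outcomes.
Under the assumptions of that theorem, the logarithm of the outcome variance is
Lipschitz in the linear index. One Cauchy--Schwarz inequality then bounds the
linearization error from above and the standard error from below. The Lasso
rates, which the original proof imports, are derived directly by convexity. The
argument removes a logarithmic factor from the sparsity condition and, for the
causal parameter, a non-degeneracy condition. It also shows that the last
assertion of the original theorem needs a correction: the proposed standard error
for the treatment effect is conservative in general. We determine when it is exact.

\medskip\noindent
\textbf{Keywords:} Asymptotic Normality, Balancing Weights, Binary Outcomes, Lasso
\end{abstract}

\section{Introduction}
Balancing weights allow root-$n$ inference on a treatment effect from a
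regularized outcome regression, with no model for the propensity score.
Theorem~3.2 of \citet{kong} is a result of this kind for binary outcomes that
follow a high-dimensional generalized linear model (GLM). This paper gives a
simpler proof of that theorem and of its companion for dense contrasts.

\subsection{Motivation}
The estimator corrects a Lasso plug-in by a weighted sum of $n_c$ control
residuals. Its leading error has conditional variance
$v=\sum_i\gamma_i^2\sigma^2(u_i)$, where $\gamma_i$ is the weight of unit $i$,
$u_i$ is its linear index and $\sigma^2(u_i)$ is its outcome variance. One must
show that $v$ is not too small, that it can be estimated, and that the curvature
of the link contributes much less than $\sqrt v$. The obstacle is that $\sigma^2$
is not bounded away from zero.

It suffices, however, that $1/\sigma^2$ have moments. For the logistic link,
$1/\sigma^2(x)=2+e^x+e^{-x}$, so for any numbers $f_i$,
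\[
\Big(\sum_i|\gamma_if_i|\Big)^2\le v\sum_i f_i^2\,(2+e^{u_i}+e^{-u_i}).
\]
With sub-Gaussian covariates, the exponentials have bounded moments. If the
weights sum to one, the choice $f_i=1$ gives $1/v=O_p(n_c)$. Taking $f_i$ to be
the squared error of the fitted index bounds the curvature term by a vanishing
multiple of $\sqrt v$. The same argument works for every link that satisfies
Kong's assumptions.

\subsection{Contributions and Related Work}
We keep Kong's error decomposition and comparison weights, and simplify the proof
in three places.
\begin{enumerate}
\item[(i)] The inequality above, with the Lipschitz property behind it, replaces
the two variance lemmas of the original and its separate treatment of the weighted
remainder. The sparsity condition weakens from $k\ll\sqrt{n_c}/(\log p\log n_c)$
to $k\ll\sqrt{n_c}/\log p$, and the causal theorem no longer needs a lower bound
on the moments being balanced.
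\item[(ii)] The original omits the proof of the Lasso rates and refers to an
adaptation of Theorem~2 of \citet{cai}. We obtain them from one lower bound on the
penalized objective, without a cone condition, a restricted eigenvalue theorem or
empirical process theory.
\item[(iii)] For the causal parameter, overlap bounds the normalizing sum and the
norm of the comparison weights deterministically. Only their imbalance needs a
concentration bound.
\end{enumerate}
Beyond elementary probability, we use only the inequalities of Bernstein and of
Berry--Esseen.

Two qualifications concern the original statement. It gives only the order of the
penalty, which we read in the usual way, with a sufficiently large constant
(Remark~\ref{rem:tuning}). Its part~(b) is false as printed
(Example~\ref{ex:counter}). We prove a corrected version, together with a
necessary and sufficient condition for the printed one.

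The argument draws on three lines of work. The first is residual balancing.
\citet{athey} treat the linear model, building on \citet{javanmard}. The
$\ell_\infty$--$\ell_1$ bound on the bias and the use of oracle weights to show
feasibility come from these papers.

The second is balancing under a nonlinear link. \citet{hirshberg} study average
partial effects at sparsity $k\ll\sqrt n/\log p$, with bounded covariates and
assumed first-stage rates. They apply an unweighted Cauchy--Schwarz inequality to
the Taylor remainder, after proving that their weights converge. Our
variance-weighted form needs no such convergence. \citet{meza} adds second-order
balance constraints and assumes the Lasso rate and $k^2\log p\ll\sqrt n$.

The third is Lasso theory, which supplies the ingredients of
Lemma~\ref{lem:lasso}. Localization by convexity is taken from \citet{vdg07}.
Entrywise comparison of Gram matrices appears in \citet{vdgb}, and \citet{vdgm}
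use both devices for GLMs with bounded covariates and bounded index. Truncating an
unbounded index is familiar from work on restricted strong convexity
\citep{negahban}. For the logistic link, the Lipschitz property of $\log\sigma^2$
is the form of self-concordance used by \citet{bach}.

\subsection{Organization and Notations}
Section~2 sets out the model and the estimator, Section~3 states the results, and
Section~4 concludes. Appendix~A contains the complete proofs for $p\to\infty$. A
supplement treats two side cases, fixed $p$ and the probit link.

Distributions may change with $n$, while the link and the constants in the
assumptions do not. We write $\|\cdot\|_\infty$ for the largest absolute entry of
a vector or matrix, and $\|U\|_{\psi_q}=\inf\{s>0:\E\exp(|U/s|^q)\le2\}$ for
$q=1,2$. The relation $a_n\lesssim b_n$ means $a_n\le Cb_n$ for a non-random
constant $C$. We write $a_n\simeq b_n$ if this holds in both directions, and
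$a_n\ll b_n$ if $a_n/b_n\to0$. ``With probability approaching one'' is shortened
to w.p.a.1. The standard normal density and distribution function are $\phi$ and
$\Phi$.

\section{Causal inference under high-dimensional GLM}
\subsection{Problem Formulation}
We observe $n$ independent copies of $(X,D,Y)$, with covariates
$X\in\mathbb R^p$, $p\ge2$, treatment $D\in\{0,1\}$ and outcome
$Y=Y(D)\in\{0,1\}$. The assumptions are those of \citet{kong} and carry the same
numbers.

\begin{assumption}\label{as:unconf}
$D$ and $Y(0)$ are independent given $X$.
\end{assumption}

\begin{assumption}\label{as:glm}
$\PP(Y(0)=1\mid X)=g(X^\top\beta_c)$ for a known link $g:\mathbb R\to(0,1)$.
\end{assumption}

Put $\sigma^2=g(1-g)$ and $\ell_y=-y\log g-(1-y)\log(1-g)$ for $y\in\{0,1\}$.

\begin{assumption}\label{as:link}
There are constants $C_1,C_2,c,C$ such that:
(a) $g$ is twice differentiable, increasing, Lipschitz and concave on
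$[0,\infty)$, with $g(-x)=1-g(x)$;
(b) for $x\ge0$, $g(x)\le\Phi(C_1x)$, $g'(x)/(1-g(x))<C_2$ and $x^2g'(x)<C_2$;
(c) $|g''|\le c$;
(d) $\ell_y''>0$ and $|\log\ell_y''(x+t)-\log\ell_y''(x)|\le C(x^2+t^2+|t|)$ for
all $x,t,y$.\footnote{Kong states (d) for the weights $h(\beta;y,X)$ in the
Hessian of the negative log-likelihood. A sample of size one identifies them as
$\ell_y''(X^\top\beta)$.}
\end{assumption}

Let $\cT$ be the set of treated units, $n_t$ its size, and
$m(x)=\E[Y(1)\mid X=x,D=1]$. The average treatment effect on the treated is
\begin{equation}
\tau=\frac1{n_t}\sum_{i\in\cT}m(X_i)-\mu_c,\qquad
\mu_c=\frac1{n_t}\sum_{i\in\cT}g(X_i^\top\beta_c).
\end{equation}
Kong writes $\E[Y(1)\mid X]$ in place of $m(X)$, and identifies the two in taking
the treated mean $\bar Y_t$ to be unbiased for the first term.

\subsection{Debiased Estimation Procedure}
The theorem concerns the following constrained form of Kong's algorithm, with
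penalty $\lambda_n$ and balance tolerance $t_n$. From now on, $\sum_i$ without a
range runs over $\cS_2$.

\begin{algorithm}\label{alg}\mbox{}
\begin{description}
\item[\normalfont\textsc{Step 1.}] Divide the controls at random into sets $\cS_1$
and $\cS_2$ of size $n_c$, dropping one control if their number is odd.
\item[\normalfont\textsc{Step 2.}] Let $\hat\beta$ minimize
$\ell_g(\beta)+\lambda_n\|\beta\|_1$, where
$\ell_g(\beta)=n_c^{-1}\sum_{i\in\cS_1}\ell_{Y_i}(X_i^\top\beta)$. Put
$\hat u_i=X_i^\top\hat\beta$, $Z_i=g'(\hat u_i)X_i$ and
$\bar Z_t=n_t^{-1}\sum_{i\in\cT}Z_i$.
\item[\normalfont\textsc{Step 3.}] Let $\gamma$ minimize
$\sum_i\gamma_i^2\sigma^2(\hat u_i)$ subject to
\begin{equation}\label{eq:prog}
\Big\|\bar Z_t-\sum_i\gamma_iZ_i\Big\|_\infty\le t_n,\qquad
\sum_i\gamma_i=1,\qquad 0\le\gamma_i\le\frac{\log n_c}{n_c}.
\end{equation}
\item[\normalfont\textsc{Step 4.}] Report
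$\hat\mu_c=n_t^{-1}\sum_{i\in\cT}g(\hat u_i)+\sum_i\gamma_i(Y_i-g(\hat u_i))$ and
$\hat\tau=\bar Y_t-\hat\mu_c$.
\end{description}
\end{algorithm}

Equal weights are used whenever a weighting program is infeasible. Let $\cF$ be
the $\sigma$-field generated by the treatment indicators, the split, all
covariates and the outcomes in $\cS_1$. Both $\hat\beta$ and $\gamma$ are
$\cF$-measurable. We write $\E_d$ for expectation over a new unit with $D=d$,
holding $\hat\beta$ fixed.

\subsection{Comparison with the Original Argument}
Let $\delta=\hat\beta-\beta_c$, $u_i=X_i^\top\beta_c$ and
$\varepsilon_i=Y_i-g(u_i)$. For any weights define
\[
v=\sum_i\gamma_i^2\sigma^2(u_i),\qquad \hat v=\sum_i\gamma_i^2\sigma^2(\hat u_i).
\]
Taylor's theorem at $\hat u_i$ gives
\begin{equation}\label{eq:taylor}
g(u_i)-g(\hat u_i)=-Z_i^\top\delta+\Delta_i,\qquad
|\Delta_i|\le\tfrac c2(X_i^\top\delta)^2,
\end{equation}
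and therefore
\begin{equation}\label{eq:decomp}
\hat\mu_c-\mu_c=
\underbrace{\Big(\bar Z_t-\sum_i\gamma_iZ_i\Big)^{\!\top}\delta}_{\text{imbalance}}
+\underbrace{\sum_i\gamma_i\Delta_i-\frac1{n_t}\sum_{i\in\cT}\Delta_i}_{\text{curvature}}
+\underbrace{\sum_i\gamma_i\varepsilon_i}_{\text{noise}}.
\end{equation}
Kong bounds the curvature term through the cap on the weights, which costs a
logarithmic factor. The variance is bounded below through one large coordinate of
$\bar Z_t$, which costs an assumption. For both purposes we use the
Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
\Big(\sum_i|\gamma_if(X_i)|\Big)^2\le v\sum_i\frac{f(X_i)^2}{\sigma^2(u_i)}.
\end{equation}
The last sum does not involve the weights, so Markov's inequality controls it.

\section{Theoretical Properties}
\subsection{Debiased Estimation for Dense Contrasts}
A contrast $\theta=\xi^\top\beta_c$ is estimated by
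\begin{equation}\label{eq:theta}
\hat\theta=\xi^\top\hat\beta+\sum_i\gamma_i(Y_i-g(\hat u_i)),
\end{equation}
where $\gamma$ minimizes $\hat v$ subject to
\begin{equation}\label{eq:progdense}
\Big\|\xi-\sum_i\gamma_iZ_i\Big\|_\infty\le t_n,\qquad
\|\gamma\|_\infty\le K\frac{\sqrt{\log n_c}}{n_c}.
\end{equation}

\begin{assumption}\label{as:indep}
The controls are an i.i.d.\ sample from the model of Assumption~\ref{as:glm} with
$X=\Sigma^{1/2}Q$. The entries of $Q$ are independent, with mean zero, variance
one and bounded $\psi_2$ norms.
\end{assumption}

\begin{assumption}\label{as:sparse}
The vector $\beta_c$ has at most $k$ non-zero entries, where $1\le k\le p$, and
$\|\beta_c\|_2\le M_1$. The eigenvalues of $\Sigma=\E[XX^\top]$ lie in
$[1/M_2,M_2]$.
\end{assumption}

With $r_n=\sqrt{\log p/n_c}$, the sparsity and tuning conditions are
\begin{equation}\label{eq:rates}
k\ll\frac{\sqrt{n_c}}{\log p},\qquad Kr_n\le\lambda_n\lesssim r_n,\qquad
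Kr_n\le t_n\lesssim r_n.
\end{equation}
Throughout, $K$ is any constant above a threshold that depends only on the link
and the constants in the hypotheses.

\begin{remark}\label{rem:tuning}
Kong writes $\lambda_n=O(r_n)$, refers to \citet{bickel} for this choice, and
leaves the constants in the constraints unspecified. Condition \eqref{eq:rates}
makes the customary lower bounds explicit. An upper bound alone cannot be meant:
with $\lambda_n=0$, Gaussian covariates and $p\ge n_c$, the sample $\cS_1$ is
separable and Step~2 has no solution.
\end{remark}

Both theorems follow from the next lemma. It asks of the design only that
\begin{equation}\label{eq:design}
\|X^\top b\|_{\psi_2}\le L\|b\|_2\quad\text{and}\quad
\E(X^\top b)^2\ge\|b\|_2^2/L\qquad\text{for all }b\in\mathbb R^p,
\end{equation}
for some constant $L$.

\begin{lemma}\label{lem:main}
Let the controls be an i.i.d.\ sample from the model of Assumption~\ref{as:glm}
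whose covariates satisfy \eqref{eq:design}. Let Assumptions~\ref{as:link}
and~\ref{as:sparse} and condition \eqref{eq:rates} hold. Let $\xi$ and $\gamma$ be
any $\cF$-measurable vectors such that, w.p.a.1,
\begin{equation}\label{eq:four}
\Big\|\xi-\sum_i\gamma_iZ_i\Big\|_\infty\lesssim r_n,\quad
\|\gamma\|_\infty\lesssim\frac{\log n_c}{n_c},\quad
\hat v\lesssim\frac1{n_c},\quad
\sum_i|\gamma_if_0(X_i)|\gtrsim1,
\end{equation}
where the function $f_0$ is fixed given $\cS_1$ and $\E_0f_0^4\lesssim1$. Then
$\hat v/v\pto1$, $v=O_p(1/n_c)$, $1/v=O_p(n_c)$, and the estimator
\eqref{eq:theta} satisfies
\[
\hat\theta-\theta=\sum_i\gamma_i\varepsilon_i+o_p(n_c^{-1/2}),\qquad
(\hat\theta-\theta)/\sqrt v\dto N(0,1).
\]
\end{lemma}

\begin{theorem}\label{thm:dense}
Let Assumptions~\ref{as:glm}--\ref{as:link} and~\ref{as:indep}--\ref{as:sparse}
and condition \eqref{eq:rates} hold, and put
$\Gamma=\E_0[g'(X^\top\hat\beta)XX^\top]$. Let $\xi$ be non-random, with
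$\|\xi\|_\infty\ge\kappa$ and, w.p.a.1, $\xi^\top\Gamma^{-2}\xi\le V$, for
constants $\kappa,V>0$. Then \eqref{eq:progdense} is feasible w.p.a.1,
$v=O_p(1/n_c)$, $\hat v/v\pto1$ and $(\hat\theta-\theta)/\sqrt v\dto N(0,1)$.
\end{theorem}

This is Theorem~3.1 of \citet{kong} under a weaker sparsity condition.

\subsection{Debiased Estimation for Causal Parameters}
For the treatment effect, Assumption~\ref{as:indep} gives way to the following
two.

\begin{assumption}\label{as:subg}
For $d=0,1$, $\E_d\exp\{b^\top(X-\E_dX)\}\le\exp(c_X^2\|b\|_2^2/2)$ for all
$b\in\mathbb R^p$, where $c_X$ is a constant.
\end{assumption}

\begin{assumption}\label{as:overlap}
The propensity score $\pi(x)=\PP(D=1\mid X=x)$ lies in $[\pi_0,1-\pi_0]$ for a
constant $\pi_0>0$.
\end{assumption}

Write $v_c,\hat v_c$ for $v,\hat v$ at the weights of Algorithm~\ref{alg}, and put
\[
v_t=\frac1{n_t^2}\sum_{i\in\cT}m(X_i)(1-m(X_i)),\qquad
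\hat v_t=\frac1{n_t^2}\sum_{i\in\cT}(Y_i-\bar Y_t)^2,\qquad
\hat v_\tau=\hat v_c+\hat v_t.
\]
Finally, let $\omega_n=\operatorname{var}(m(X)\mid D=1)$.

\begin{theorem}\label{thm:causal}
Let Assumptions~\ref{as:unconf}--\ref{as:link}
and~\ref{as:sparse}--\ref{as:overlap} and condition \eqref{eq:rates} hold. Then
\eqref{eq:prog} is feasible w.p.a.1, $v_c=O_p(1/n_c)$ and
$\hat v_c-v_c=o_p(1/n_c)$. Moreover:
\begin{enumerate}
\item[(a)] $(\hat\mu_c-\mu_c)/\sqrt{v_c}\dto N(0,1)$ and
$(\hat\mu_c-\mu_c)/\sqrt{\hat v_c}\dto N(0,1)$.
\item[(b)] $(\hat\tau-\tau)/\sqrt{v_c+v_t}\dto N(0,1)$, and
\begin{equation}\label{eq:vtau}
\hat v_\tau=v_c+v_t+\omega_n/n_t+o_p(1/n)=O_p(1/n).
\end{equation}
Normal confidence intervals based on $\hat v_\tau$ have asymptotic coverage at
least their nominal level, and $(\hat\tau-\tau)/\sqrt{\hat v_\tau}\dto N(0,1)$ if
and only if $\omega_n\to0$.
\end{enumerate}
\end{theorem}

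Theorem~3.2 of \citet{kong} assumes in addition that
$k\ll\sqrt{n_c}/(\log p\log n_c)$, that $\|\E_1Z\|_\infty\ge\kappa>0$, and that
the odds of treatment converge. Theorem~\ref{thm:causal} contains all its
conclusions except the claim that the last limit holds regardless of $\omega_n$.
The extra hypotheses do not rescue that claim.

\begin{example}\label{ex:counter}
Let $p=n$, let the first coordinate of $X$ equal one, and let the others be
independent random signs. Let $D$ be an independent fair coin, $g$ logistic,
$\beta_c=0$ and $m(x)=1/2+x_2/4$. All the hypotheses hold with $k=1$ and
$\Sigma=I$. In particular, the first coordinate of $\E_1Z$ tends in probability to
$g'(0)=1/4$. But $\omega_n=1/16$, so $(\hat\tau-\tau)/\sqrt{\hat v_\tau}$ does not
converge to $N(0,1)$.
\end{example}

\begin{remark}
Kong does not display the constrained program for the causal parameter, and
\eqref{eq:prog} keeps the side constraints of the original algorithm. The proof is
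unchanged if the cap is that of \eqref{eq:progdense}. If the normalization and
sign constraints are also dropped, it applies under Kong's condition
$\|\E_1Z\|_\infty\ge\kappa$: take $f_0(x)=x_j$ with $|\E_1Z_j|\ge\kappa$, as in
the proof of Theorem~\ref{thm:dense}.
\end{remark}

\section{Conclusion}
Kong's estimator can be analysed with a convexity bound for the Lasso and one
variance-weighted Cauchy--Schwarz inequality. Under Assumption~\ref{as:link},
first-order balance suffices at the sparsity level that \citet{athey} require in
the linear model. As in the original, the proof relies on sample splitting, and it
does not cover the full-sample version of the estimator.

\section*{Appendix A: Proofs of Results}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{lemma}{0}

We take $p\to\infty$. By \eqref{eq:rates}, $kr_n^2=o(n_c^{-1/2})$, and in
particular $r_n\to0$.

\medskip\noindent\textbf{Standard inequalities.}
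We use the following facts from \citet[Sections~2.5--2.8]{vershynin}. A variable
with bounded $\psi_2$ norm has Gaussian tails, and bounded moments and exponential
moments of each fixed order. A product of two such variables has bounded $\psi_1$
norm. By Bernstein's inequality, the mean of $N$ i.i.d.\ variables with bounded
$\psi_1$ norm deviates from its expectation by more than $t$ with probability at
most $2\exp\{-c_1N\min(t,t^2)\}$, for a constant $c_1>0$. Suppose $\bar W$
averages $N\simeq n_c$ i.i.d.\ arrays, each with at most $p^2$ such entries. A
union bound then gives, for a large enough constant $A$,
\begin{equation}\label{eq:max}
\|\bar W-\E\bar W\|_\infty\le Ar_n\quad\text{w.p.a.1}.
\end{equation}
We also use the Berry--Esseen inequality \citep[Section~XVI.5]{feller} in the
following form. If $S$ is a sum of independent centred variables, each at most $h$
in absolute value, and $\operatorname{var}S=s^2>0$, then
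\begin{equation}\label{eq:be}
\sup_x|\PP(S\le sx)-\Phi(x)|\le6h/s.
\end{equation}

\noindent\textbf{The link.}
Put $B=2C_2$. For $x\ge0$ we have $g(x)\ge1/2$, so Assumption~\ref{as:link}(b)
gives $g'/\sigma^2\le B$. By symmetry this holds on all of $\mathbb R$. Since
$\ell_y'=(g-y)g'/\sigma^2$ and $(\log\sigma^2)'=(1-2g)g'/\sigma^2$,
\begin{equation}\label{eq:link}
0\le g'\le B,\qquad|\ell_y'|\le B,\qquad|(\log\sigma^2)'|\le B.
\end{equation}
Assumption~\ref{as:link}(d) with $x=0$ shows that $\ell_y''$ is bounded away from
zero on bounded sets.

\begin{lemma}\label{lem:lasso}
Under the conditions of Lemma~\ref{lem:main} on the controls, the link, the
sparsity and the penalty,
\[
\|\delta\|_2^2+r_n\|\delta\|_1=O_p(kr_n^2)=o_p(n_c^{-1/2}),\qquad
\max_{i\in\cS_2}|X_i^\top\delta|=o_p(1).
\]
\end{lemma}

\begin{proof}
Let $R=1+\max_{i\in\cS_1\cup\cS_2}\|X_i\|_\infty$, which is
$O_p(\sqrt{\log(n_cp)})$ by a union bound. Then $Rkr_n=o_p(1)$. Indeed, if
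$p\ge n_c^{1/4}$ then $\log(n_cp)\le5\log p$ and \eqref{eq:rates} applies.
Otherwise $k\le p<n_c^{1/4}$, so
$kr_n\sqrt{\log(n_cp)}\lesssim n_c^{-1/4}\log n_c$.

Write $u=X^\top\beta_c$ and $H=\E_0[\mathbf 1\{|u|\le T\}XX^\top]$, and let
$\hat H$ be the corresponding average over $\cS_1$. By \eqref{eq:design},
\[
\E_0[\mathbf 1\{|u|>T\}(X^\top b)^2]\le T^{-2}\E_0[u^2(X^\top b)^2]
\lesssim T^{-2}\|b\|_2^2.
\]
Fix the constant $T$ so that $b^\top Hb\ge\|b\|_2^2/(2L)$ for all $b$. Choose
$a\in(0,1]$ such that $\ell_0'',\ell_1''\ge2a$ on $[-T-1,T+1]$, and put
$\alpha=a/(4L)$. The score $\nabla\ell_g(\beta_c)$ averages the centred vectors
$\ell_{Y_i}'(u_i)X_i$. Hence, by \eqref{eq:max} and for $K\ge4A$, both
$\|\nabla\ell_g(\beta_c)\|_\infty$ and $\|\hat H-H\|_\infty$ are at most
$\lambda_n/4$ w.p.a.1. We work on this event.

If $\|b\|_1\le1/R$, then $\|b\|_1\le1$ and $|X_i^\top b|\le1$ on $\cS_1$. Taylor's
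theorem gives
\[
\ell_g(\beta_c+b)-\ell_g(\beta_c)\ge\nabla\ell_g(\beta_c)^\top b+a\,b^\top\hat Hb
\ge2\alpha\|b\|_2^2-\tfrac12\lambda_n\|b\|_1.
\]
Since $\beta_c$ has at most $k$ non-zero entries,
\[
\lambda_n(\|\beta_c+b\|_1-\|\beta_c\|_1)\ge\lambda_n\|b\|_1-2\lambda_n\sqrt k\,\|b\|_2
\ge\lambda_n\|b\|_1-\alpha\|b\|_2^2-k\lambda_n^2/\alpha.
\]
Let $F(b)$ be the sum of the two left sides, the increment of the penalized
objective. Then
\begin{equation}\label{eq:F}
F(b)\ge\alpha\|b\|_2^2+\tfrac12\lambda_n\|b\|_1-k\lambda_n^2/\alpha
\qquad\text{for }\|b\|_1\le1/R.
\end{equation}
As $Rk\lambda_n=o_p(1)$, w.p.a.1 the right side is positive whenever
$\|b\|_1=1/R$. The set $\{F\le0\}$ is convex and contains $0$, so it then lies
inside the ball $\|b\|_1<1/R$. It also contains $\delta$. Thus \eqref{eq:F}
applies at $\delta$ and gives the first claim. The second follows from
$|X_i^\top\delta|\le R\|\delta\|_1$.
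\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:main}:}
By \eqref{eq:link} and Lemma~\ref{lem:lasso},
\[
|\log(\hat v/v)|\le B\max_{i\in\cS_2}|X_i^\top\delta|=o_p(1).
\]
Hence $\hat v/v\pto1$, and $v\lesssim1/n_c$ w.p.a.1.

Also by \eqref{eq:link}, $1/\sigma^2(x)\le4e^{B|x|}$. So for any $f$ that is fixed
given $\cS_1$,
\[
\E_0[f^2/\sigma^2(u)]\le4(\E_0e^{2B|u|})^{1/2}(\E_0f^4)^{1/2}
\lesssim(\E_0f^4)^{1/2}.
\]
Markov's inequality, conditionally on $\cS_1$, turns \eqref{eq:cs} into
\begin{equation}\label{eq:key}
\sum_i|\gamma_if(X_i)|\le O_p(1)\,\sqrt{n_cv}\;(\E_0f^4)^{1/4}.
\end{equation}
Taking $f=f_0$ gives $1/v=O_p(n_c)$. Taking $f(x)=(x^\top\delta)^2$ gives
$\sum_i|\gamma_i\Delta_i|=O_p(\|\delta\|_2^2)$. Therefore, by \eqref{eq:taylor}
and Lemma~\ref{lem:lasso},
\[
\hat\theta-\theta-\sum_i\gamma_i\varepsilon_i
=\Big(\xi-\sum_i\gamma_iZ_i\Big)^{\!\top}\delta+\sum_i\gamma_i\Delta_i
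=O_p(r_n\|\delta\|_1+\|\delta\|_2^2)=o_p(n_c^{-1/2}).
\]
Given $\cF$, the terms $\gamma_i\varepsilon_i$ are independent, centred and
bounded by $\|\gamma\|_\infty$, and their sum has variance $v$. Since
$\|\gamma\|_\infty/\sqrt v\pto0$, \eqref{eq:be} and bounded convergence give
$\sum_i\gamma_i\varepsilon_i/\sqrt v\dto N(0,1)$. Slutsky's lemma completes the
proof.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:dense}:}
Condition on $\cS_1$, on the event $\|\Gamma^{-1}\xi\|_2^2\le V$. The variables
$w_i=X_i^\top\Gamma^{-1}\xi$ have bounded $\psi_2$ norm, and $\E_0[wZ]=\xi$. Put
$\gamma_i^*=w_i/n_c$. For large $K$, these weights satisfy \eqref{eq:progdense}
w.p.a.1, by \eqref{eq:max} for the balance and a union bound for the cap. By
optimality and Chebyshev's inequality,
$\hat v\le\|\gamma^*\|_2^2\lesssim1/n_c$ w.p.a.1. Choose $j$ with
$|\xi_j|\ge\kappa$. The balance constraint gives
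$B\sum_i|\gamma_iX_{ij}|\ge\kappa-t_n$, so Lemma~\ref{lem:main} applies with
$f_0(x)=x_j$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:causal}:}
By overlap, $n_t\simeq n_c\simeq n$ w.p.a.1. Condition on treatment indicators and
a split with this property; the bounds below are uniform over them. Then $\cS_1$,
$\cS_2$ and $\cT$ are independent i.i.d.\ samples, and the controls follow the GLM
by Assumption~\ref{as:unconf}. The law of $X$ given $D=d$ has density in
$[\pi_0,1/\pi_0]$ with respect to the law of $X$. Hence
$\E_d(X^\top b)^2\simeq\|b\|_2^2$, which also gives
$|\E_dX^\top b|\lesssim\|b\|_2$. With Assumption~\ref{as:subg}, this proves
\eqref{eq:design} in both groups.

\smallskip\noindent(1) \textbf{The weights.}
The density of the treated covariates with respect to the control covariates is
\[
w(x)=\frac{\pi(x)}{1-\pi(x)}\cdot\frac{\PP(D=0)}{\PP(D=1)}\in[\pi_0^2,\pi_0^{-2}].
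\]
The weights $\gamma_i^*=w(X_i)/\sum_{j\in\cS_2}w(X_j)$ are positive, sum to one
and are at most $\pi_0^{-4}/n_c$. Put $\xi_0=\E_1Z$, so that
$\E_0[w(X)(Z-\xi_0)]=0$. By \eqref{eq:max}, conditionally on $\cS_1$, w.p.a.1
\begin{align*}
\Big\|\bar Z_t-\sum_i\gamma_i^*Z_i\Big\|_\infty
&\le\|\bar Z_t-\xi_0\|_\infty
+\pi_0^{-2}\Big\|\frac1{n_c}\sum_iw(X_i)(Z_i-\xi_0)\Big\|_\infty\\
&\le(1+\pi_0^{-2})Ar_n.
\end{align*}
For large $K$, then, $\gamma^*$ is feasible w.p.a.1, and optimality gives
$\hat v_c\le\|\gamma^*\|_2^2\le\pi_0^{-4}/n_c$. So Lemma~\ref{lem:main} applies
with $\xi=\bar Z_t$ and $f_0=1$. This proves the claims about $v_c$ and
$\hat v_c$.

\smallskip\noindent(2) \textbf{Part (a).}
By \eqref{eq:decomp}, $\hat\mu_c-\mu_c$ differs from $\hat\theta-\theta$ by
$n_t^{-1}\sum_{i\in\cT}\Delta_i$. By Markov's inequality given $\cS_1$, this is
$O_p(\|\delta\|_2^2)=o_p(n_c^{-1/2})$. Part (a) now follows from
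Lemma~\ref{lem:main}.

\smallskip\noindent(3) \textbf{Part (b).}
We have shown that
\[
\hat\tau-\tau=\frac1{n_t}\sum_{i\in\cT}(Y_i-m(X_i))-\sum_i\gamma_i\varepsilon_i
+o_p(n^{-1/2}).
\]
Given $\cF$, the summands are independent, centred and $O(\log n/n)$, with total
variance $v_c+v_t\ge v_c$. As $1/v_c=O_p(n)$, \eqref{eq:be} gives the first limit.
By Chebyshev's inequality,
\[
n_t\hat v_t=\operatorname{var}(Y\mid D=1)+o_p(1),\qquad
n_tv_t=\E_1[m(X)(1-m(X))]+o_p(1).
\]
The leading terms differ by $\omega_n$, which proves \eqref{eq:vtau}. Thus
\[
\frac{\hat v_\tau}{v_c+v_t}=1+\frac{\omega_n}{n_t(v_c+v_t)}+o_p(1).
\]
The ratio is at least $1-o_p(1)$, which gives the coverage claim, and it tends to
one if $\omega_n\to0$. Suppose instead that $\omega_n$ stays away from zero along
a subsequence. Since $n_t(v_c+v_t)\lesssim1$ w.p.a.1, the ratio there exceeds some
constant $q^2>1$ w.p.a.1. Along that subsequence,
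$\liminf\PP(|\hat\tau-\tau|\le\sqrt{\hat v_\tau})\ge2\Phi(q)-1>2\Phi(1)-1$, which
rules out a standard normal limit.\qed

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\textbf{\large Supplement: Two Side Cases}\end{center}

Appendix~A does not depend on this supplement.

\section{Fixed Dimension}
The conclusions can be checked along subsequences, so the only case left is
constant $p$. Then $r_n\simeq n_c^{-1/2}$, and \eqref{eq:max} holds only with
$O_p(r_n)$ on the right. This affects Lemma~\ref{lem:lasso} and the two
feasibility arguments.

In Lemma~\ref{lem:lasso}, the same expansion and the equivalence of norms give
$F(b)\ge2\alpha\|b\|_2^2-O_p(r_n)\|b\|_2$, uniformly over $\|b\|_1\le1/R$. Since
$Rr_n=o_p(1)$, convexity gives $\|\delta\|_2=O_p(r_n)$, and the lemma follows.

In Theorem~\ref{thm:dense}, note that $g'>0$, because $\ell_0'=g'/(1-g)$ is
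non-negative and strictly increasing. Hence
$\Gamma=\E_0[g'(u)XX^\top]+o_p(1)$, with
$\E_0[g'(u)XX^\top]\succeq(\min_{|x|\le T}g'(x))H$, has eigenvalues bounded away
from zero w.p.a.1. The matrix $\hat\Gamma=n_c^{-1}\sum_iZ_iX_i^\top$ equals
$\Gamma+O_p(r_n)$. The weights $X_i^\top\hat\Gamma^{-1}\xi/n_c$ therefore balance
exactly and differ from $\gamma_i^*$ by $o_p(1/n_c)$ uniformly. They can replace
$\gamma^*$.

In Theorem~\ref{thm:causal}, put $Z^*=\sum_i\gamma_i^*Z_i$, $U_i=Z_i-Z^*$,
$z=\bar Z_t-Z^*$ and $s=n_c^{-1/4}$. Let $\hat G=\sum_i\gamma_i^*U_iU_i^\top$ and
$G=\E_1[(Z-\xi_0)(Z-\xi_0)^\top]$, and define
\[
\tilde\gamma_i=\gamma_i^*\{1+U_i^\top(\hat G+sI)^{-1}z\}.
\]
These weights sum to one. Since $z=O_p(r_n)$ and
$\max_i\|U_i\|_2=O_p(\sqrt{\log n_c})$, they lie in $[0,2\gamma_i^*]$ w.p.a.1.
Their imbalance is $s(\hat G+sI)^{-1}z$. As $\hat G=G+O_p(r_n)$, its squared
Euclidean norm is w.p.a.1 at most
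\[
s\,z^\top(\hat G+sI)^{-1}z\le s\,z^\top(G+sI/2)^{-1}z.
\]
Now $z$ is a combination, with bounded coefficients, of the two centred averages
in step (1) of the proof of Theorem~\ref{thm:causal}. Given $\cS_1$, each has
covariance at most a constant times $G/n_c$. Since
$\operatorname{tr}\{(G+sI/2)^{-1}G\}\le p$, Markov's inequality shows that the
last display is $O_p(s/n_c)=o_p(r_n^2)$. Thus $\tilde\gamma$ is feasible w.p.a.1
and can replace $\gamma^*$.

\section{Properties of Examples}
The logistic link satisfies Assumption~\ref{as:link}. The two other examples
listed by \citet{kong} do not, so they fall outside the original theorems as
stated. For a Student link, $\ell_1(x)$ grows logarithmically as $x\to-\infty$. It
is therefore not convex, (d) fails, and we make no claim for this link. For the
probit link, the hazard $\phi/(1-\Phi)$ is unbounded, so (b) fails.

Both theorems nevertheless hold for the probit link under Kong's other hypotheses,
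which include $k\ll\sqrt{n_c}/(\log p\log n_c)$ and the lower bound $\kappa$. Here
$g'$ and $g''$ are bounded, $\ell_y''$ is continuous and positive, and
$|\ell_y'(x)|\lesssim1+|x|$. The entries of the score thus have bounded $\psi_1$
norm, and Lemma~\ref{lem:lasso} and the feasibility arguments are unchanged. In
Lemma~\ref{lem:main} we use the cap on the weights, as Kong does for the
remainder. With Markov's inequality it gives
\[
\sum_i|\gamma_i\Delta_i|=O_p(\|\delta\|_2^2\log n_c)=o_p(n_c^{-1/2}),\qquad
|\hat v-v|\lesssim\|\gamma\|_\infty^2\sum_i|X_i^\top\delta|=o_p(1/n_c).
\]
For the lower bound we again follow Kong. Choose $j$ with $|\xi_j|\ge\kappa$, or
with $|\E_1Z_j|\ge\kappa$ in the causal case. Since
$\phi^2\lesssim\Phi(1-\Phi)$, the balance constraint gives, w.p.a.1,
\[
\kappa^2/4\le\Big(\sum_i\gamma_iZ_{ij}\Big)^2\lesssim\hat v\sum_iX_{ij}^2.
\]
Hence $1/\hat v=O_p(n_c)$ and $\hat v/v\pto1$, and the rest of Appendix~A applies
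as written.

\end{document}
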